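\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}

\begin{document}

\title{On Positive Terms in Quadratizations of Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many positive quadratic terms are needed to quadratize a function that is already submodular. We show that the worst case is linear in the number $n$ of variables, even in degree four and with arbitrarily many new variables. For sums of four-variable submodular functions the worst-case cost is asymptotically $\log_2(5/4)$ per summand. With integer coefficients, almost all matroid rank functions need $n-O(\log n)$ positive terms.
\end{abstract}

\section{Introduction}

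A pseudo-Boolean function is a mapping $f:\BB^n\to\RR$, where $\BB=\{0,1\}$. We identify binary vectors with subsets of $[n]=\{1,\dots,n\}$, and $f$ with its multilinear polynomial
\begin{equation}\label{e-poly}
f(x)=\sum_{S\subseteq[n]}a_S\prod_{j\in S}x_j .
\end{equation}
Submodular functions can be minimized in polynomial time \cite{GLS81}. The quadratic ones are the quadratic polynomials without positive quadratic terms, and for these one minimum cut computation is enough \cite{Ham65}. This makes it attractive to \emph{quadratize} a function of higher degree, that is, to obtain it from a quadratic function by minimizing over new variables.

Boros and Gruber \cite{BG14} use the number of positive quadratic terms to measure how far a quadratization is from being submodular. They remark that $n-1$ such terms suffice for every function, and ask which submodular functions need none. Some do need one, as \v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ09} showed by an example in four variables. The quantitative question does not seem to have been raised:
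\begin{quote}
\emph{How many positive quadratic terms can a submodular function require?}
\end{quote}
One might hope for very few. The function itself violates no submodular inequality, and a single positive term can serve many parts of it at once. In particular, the costs of disjoint copies of an example do not simply add up. We know of no earlier lower bound larger than $1$.

\bigskip

In this paper we show that the answer is $\Theta(n)$, and we prove this in three forms.
\begin{itemize}
\item Every sum of $m$ submodular functions of four variables can be quadratized with at most $m\log_2\frac54+\log_2m+3$ positive terms. An explicit sum of this kind needs at least $m\log_2\frac54$ (Corollary~\ref{c-four}).
\item If $f$ is any function without a submodular quadratization, then the unweighted sum of $m$ disjoint copies of $f$ needs $\Omega(m)$ positive terms. This remains so if a small error proportional to $m$ is allowed (Theorem~\ref{t-equal}).
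\item If the coefficients must be integers, then the rank functions of almost all matroids need $n-O(\log n)$ positive terms (Theorem~\ref{t-matroid}), while $n$ always suffice.
\end{itemize}
None of the lower bounds restricts the number of new variables or the magnitude of the coefficients.

\section{Basic Model and Literature Review}

A \emph{quadratization} of $f$ is a multilinear polynomial $g(x,w)$ of degree at most two such that $f(x)=\min_w g(x,w)$ for all $x$, where $w$ is a binary vector of any length. By a \emph{positive term} we always mean a quadratic term with a positive coefficient. Let $\nu(f)$ be the least number of positive terms in a quadratization of $f$. Following \cite{ZCJ09}, we call $f$ \emph{expressible} if $\nu(f)=0$. We write $\overline x_j=1-x_j$, and logarithms are to base $2$.

Writing unions by juxtaposition, $f$ is \emph{submodular} if
\[
\Delta_{ij|K}=f(iK)+f(jK)-f(K)-f(ijK)\ \geq\ 0
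\]
for all sets $K$ and distinct $i,j\notin K$. We omit $K$ when it is empty. Expressible functions are submodular.

Linear functions are expressible. Expressibility is preserved by nonnegative combinations, by fixing variables, and by minimizing over variables. More generally, fixing variables does not increase $\nu$.

We shall also use the fact that \emph{the expressible functions on $\BB^d$ form a finite union of polyhedra}. To see this, take a submodular quadratization and choose a minimizer $w(x)$ for every $x$. Two new variables which agree in all these minimizers can be identified, so $2^{2^d}$ new variables are enough. There are then finitely many possible maps $x\mapsto w(x)$. For each of them, the submodular quadratic functions $g$ for which it selects minimizers form a polyhedron, and the function $g(x,w(x))$ depends linearly on $g$.

\subsection{Literature Review}

Negative monomials are expressible by the identities
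\begin{equation}\label{e-neg}
-\prod_{j=1}^d x_j=\min_{w\in\BB} w\Big(d-1-\sum_{j=1}^d x_j\Big),\qquad
-\prod_{j=1}^d \overline x_j=\min_{w\in\BB}\overline w\Big(d-1-\sum_{j=1}^d \overline x_j\Big),
\end{equation}
see \cite{KZ04,FD05,BG14}. So are all cubic submodular functions \cite{BM85}. For four variables there is a complete description. Using the coefficients in \eqref{e-poly}, let
\[
\sigma_{ij}(f)=a_{ij}+a_{kl}+a_{ikl}+a_{jkl},\qquad\text{where }\{i,j,k,l\}=[4].
\]

\begin{theorem}[\cite{ZCJ09}, condition Sep]\label{t-zcj}
A submodular function $f$ on $\BB^4$ is expressible if and only if $\sigma_{ij}(f)\leq0$ for all six pairs $ij$.
\end{theorem}

In terms of function values,
\begin{equation}\label{e-ing}
\sigma_{12}(f)=f(3)+f(4)+f(12)+f(134)+f(234)-\sum_{A\in H}f(A),
\end{equation}
where $H=\{13,14,23,24,34\}$. Thus the six conditions are the inequalities of Ingleton \cite{Ing71}. Up to a constant, the example used in \cite{ZCJ09}, which comes from \cite{PY05}, is
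\begin{equation}\label{e-theta}
\theta(x)=1-x_1x_2x_3x_4-\overline x_1\overline x_2\overline x_3\overline x_4+x_1x_2\overline x_3\overline x_4 .
\end{equation}
It is submodular, takes the values $0,1,2$, and has $\sigma_{12}(\theta)=1$.

\bigskip

Later lower bounds for quadratizations concern the number of new variables. This number is $\Theta(2^{n/2})$ in the worst case \cite{ABCG17}, and logarithmic for a positive monomial \cite{BCR20}. Such bounds say nothing about $\nu$, for which new variables are free. The survey \cite{Dat19} discusses the non-submodular terms of many particular constructions.

Pointwise minima of submodular functions were recently studied by Wu, He and Tawarmalani \cite{WHT26}, with the aim of computing convex envelopes. The first half of Lemma~\ref{l-split} below is the usual branching argument, combined with a penalty as in their Corollary~1. Other tools are credited where we use them.

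\section{Covering by Expressible Majorants}

We begin by turning the count of positive terms into a covering problem. The construction uses selector functions like those in the multiple splits of \cite{BG14}. As is customary for monotone circuits, each selector bit is accompanied by its complement.

\begin{lemma}\label{l-split}
We have $\nu(f)\leq k$ if and only if $f$ is the pointwise minimum of at most $2^k$ expressible functions. The equivalence also holds when all quadratizations involved are required to have integer coefficients.
\end{lemma}

\begin{proof}
Let $g$ be a quadratization of $f$ with at most $k$ positive terms. Choose a set $U$ of at most $k$ variables meeting all of them, and an integer $M\geq\max f-\min f$. For an assignment $s$ to $U$, substitute $s$ into $g$, and add the linear function $M|x_j-s_j|$ for every original variable $x_j\in U$. Minimizing over the remaining new variables gives an expressible function $h_s$. If $x$ disagrees with $s$, then $h_s(x)\geq\min f+M\geq f(x)$. If $x$ agrees with $s$, then again $h_s(x)\geq f(x)$, with equality when $s$ also agrees with a minimizer of $g(x,\cdot)$. Hence $f=\min_sh_s$.

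Conversely, let $k\geq1$ and $f(x)=\min_{s\in\BB^k}\min_wg_s(x,w)$, where each $g_s$ is quadratic and submodular. Replacing every positive linear term $\alpha u$ by $\alpha-\alpha\overline u$, we can write
\[
g_s=C-N_s-N'_s .
\]
Here $C$ is a large integer independent of $s$, $N_s$ is a nonnegative combination of products of unnegated variables (the empty product included), and $N'_s$ is a nonnegative combination of negated variables. With new variables $y,z\in\BB^k$, set
\[
\phi_s=\prod_{s_j=1}y_j\prod_{s_j=0}z_j,\qquad
\psi_s=\prod_{s_j=1}\overline z_j\prod_{s_j=0}\overline y_j,\qquad
G=C-\sum_s(\phi_sN_s+\psi_sN'_s).
\]
The function $G$ is expressible by \eqref{e-neg}, and it equals $g_y(x,w)$ when $z=\overline y$. Therefore, for an integer $M>\max G-\min G$,
\[
f(x)=\min_{w,y,z}\Big(G+M\sum_{j=1}^k(y_j+z_j-1)^2\Big).
\]
After $G$ is quadratized by \eqref{e-neg}, only the $k$ products $y_jz_j$ can be positive terms. Both constructions preserve integrality.
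\end{proof}

By a \emph{majorant} of $f:\BB^d\to\RR$ we shall mean an \emph{expressible} function $h\geq f$. Its \emph{contact set} is $\{a\mid h(a)=f(a)\}$. By Lemma~\ref{l-split}, $\nu(f)\leq k$ exactly when $2^k$ contact sets cover $\BB^d$. Every point $a$ lies in the contact set of the linear majorant $f(a)+(\max f-\min f)\|x-a\|_1$. Hence $\nu(f)\leq d$, with integer coefficients if $f$ is integer valued.

Let $p(f)$ be the largest $p$ for which some random majorant $h$ satisfies $\Pr[h(a)=f(a)]\geq p$ for every $a$. There are finitely many contact sets, so this is the value of a finite linear program. By duality there is a probability distribution $\mu$ on $\BB^d$ such that
\begin{equation}\label{e-mu}
\mu(T)\leq p(f)\quad\text{for every contact set }T.
\end{equation}
Note that $p(f)=1$ if and only if $f$ is expressible. Multiplying $f$ by a positive number or adding a constant does not change $p(f)$.

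The next theorem identifies $\log(1/p(f))$ as the worst-case cost of a multiple of $f$ in a long sum. Fractional covers play a similar role for products of hypergraphs \cite{Lov75} and in communication complexity \cite{KKN95}, and part (i) uses the standard random rounding of such covers. The difficulty in part (ii) is that a majorant of a sum need not be a sum of majorants.

\begin{theorem}\label{t-rate}
\textup{(i)} Let $F=f_1+\dots+f_m$, where each $f_t$ is a function of at most $d$ of the variables, and these sets of variables may overlap. Then
\[
\nu(F)\leq\sum_{t=1}^m\log\frac1{p(f_t)}+\log(dm)+1 .
\]
\textup{(ii)} For every $f:\BB^d\to\RR$ there is a $B>1$ such that, for all $m$, the function
\[
F(x^1,\dots,x^m)=\sum_{t=1}^mB^{m-t}f(x^t)
\]
of $m$ disjoint blocks $x^t\in\BB^d$ satisfies $\nu(F)\geq m\log(1/p(f))$.
\end{theorem}

\begin{proof}
(i) Let $P=\prod_tp(f_t)$ and $k=\lceil\log(dm/P)\rceil$. The sum of independent optimal random majorants of the $f_t$ is a majorant of $F$, and it equals $F$ at any given point with probability at least $P$. Draw $2^k$ such sums independently. At most $dm$ variables occur, so the expected number of points missed by all the contact sets is at most $2^{dm}(1-P)^{2^k}\leq(2/e)^{dm}<1$. Now apply Lemma~\ref{l-split}.

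(ii) We may assume $\min f=0$. Let $L=\max f$. We claim that for some $\eta>0$,
\begin{equation}\label{e-eta}
\{a\mid h(a)<f(a)+\eta\}\ \text{ lies in a contact set, for every majorant $h$ of $f$.}
\end{equation}
Indeed, suppose that $A\subseteq\BB^d$ lies in no contact set. Then $\sum_{a\in A}(h(a)-f(a))$ is positive for all majorants $h$. These form a finite union of polyhedra, so the sum attains a positive minimum $\gamma_A$. It suffices to take $\eta\leq\gamma_A/|A|$ for all such $A$.

Choose $B>1$ with $B\geq1+L/\eta$, and let $h$ be a majorant of $F$ with contact set $T$. Call $(a^1,\dots,a^t)$ \emph{extendable} if it is the beginning of a point of $T$. For fixed $a^1,\dots,a^{t-1}$ define
\[
h'(a)=B^{t-m}\Big(\min_{x^{t+1},\dots,x^m}h(a^1,\dots,a^{t-1},a,x^{t+1},\dots,x^m)-\sum_{s<t}B^{m-s}f(a^s)\Big).
\]
This function is expressible, and $h'\geq f$ because $h\geq F$ and $f\geq0$. If $(a^1,\dots,a^{t-1},a)$ is extendable, then
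\[
h'(a)\leq f(a)+L\sum_{s=t+1}^mB^{t-s}<f(a)+\eta .
\]
By \eqref{e-eta} and \eqref{e-mu}, the set of such $a$ has $\mu$-measure at most $p(f)$.

Now draw the blocks one after another, independently from $\mu$. Whatever the earlier blocks are, the sequence remains extendable with probability at most $p(f)$. Thus every contact set of $F$ has probability at most $p(f)^m$. Lemma~\ref{l-split} gives $2^{\nu(F)}p(f)^m\geq1$.
\end{proof}

\section{Sums of Four-Variable Functions}

In this section we compute $p(f)$ for all submodular functions of four variables. It turns out not to depend on the amount by which the condition of Theorem~\ref{t-zcj} fails. The identities in the proof are of a kind familiar from work on Ingleton's inequality, see \cite{MS95}.

\begin{theorem}\label{t-four}
If $f:\BB^4\to\RR$ is submodular and not expressible, then $p(f)=4/5$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t-zcj} we may assume that $c=\sigma_{12}(f)>0$. Every majorant $h$ has $\sigma_{12}(h)\leq0$, so \eqref{e-ing} gives
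\begin{equation}\label{e-excess}
\sum_{A\in H}\big(h(A)-f(A)\big)\geq c .
\end{equation}
Thus every contact set misses one of the five members of $H$, and $p(f)\leq4/5$.

For $A\in H$, let $h_A$ be obtained from $f$ by raising its value at $A$ by $c$. We show that $h_A$ is expressible. A uniform choice among these five majorants then gives $p(f)\geq4/5$.

Since $\Delta_{ij}=-a_{ij}$ and $\Delta_{ij|k}=-a_{ij}-a_{ijk}$, every function on $\BB^4$ satisfies
\begin{align}
\Delta_{34}&=\sigma_{12}+\Delta_{12}+\Delta_{34|1}+\Delta_{34|2},\label{e-i1}\\
\Delta_{13}&=\sigma_{12}+\Delta_{12}+\Delta_{13|4}+\Delta_{34|2},\label{e-i2}\\
-\sigma_{12}-\sigma_{34}&=\Delta_{12|3}+\Delta_{12|4}+\Delta_{34|1}+\Delta_{34|2},\label{e-i3}\\
-\sigma_{12}-\sigma_{13}&=\Delta_{12|4}+\Delta_{13|4}+\Delta_{24|3}+\Delta_{34|2},\label{e-i4}
\end{align}
as well as the identities obtained by exchanging $1$ with $2$, or $3$ with $4$, or both.

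By \eqref{e-i1} and \eqref{e-i2}, $\Delta_{ij}(f)\geq c$ for all $ij\in H$. The function $f^*(S)=f([4]\setminus S)$ is submodular, and $\sigma_{34}(f^*)=c$ by \eqref{e-ing}. The same argument therefore gives $\Delta_{kl|ij}(f)=\Delta_{kl}(f^*)\geq c$ whenever $ij\in H$ and $kl$ is its complement. Raising $f(ij)$ by $c$ decreases only the differences $\Delta_{ij}$ and $\Delta_{kl|ij}$, each by $c$. Hence $h_A$ is submodular.

Finally, $\sigma_{12}(h_A)=0$ by \eqref{e-ing}. Applied to $h_A$, \eqref{e-i3} and \eqref{e-i4} then show that the other five values $\sigma_{ij}(h_A)$ are nonpositive. So $h_A$ is expressible by Theorem~\ref{t-zcj}.
\end{proof}

\begin{corollary}\label{c-four}
Every sum $F$ of $m$ submodular functions of at most four variables satisfies
\[
\nu(F)\leq m\log\tfrac54+\log m+3 .
\]
The quartic submodular function $\Theta_m=\sum_{t=1}^m11^{m-t}\theta(x^t)$ of $n=4m$ variables satisfies
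\[
\nu(\Theta_m)\geq m\log\tfrac54>0.08\,n .
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{t-rate} and~\ref{t-four}. For $\theta$ we have $c=1$ and $L=2$. By \eqref{e-excess}, the set where a majorant is smaller than $\theta+1/5$ misses some $A\in H$, and so lies in the contact set of $h_A$. Thus \eqref{e-eta} holds with $\eta=1/5$, and we may take $B=11$.
\end{proof}

\noindent\textbf{Remarks and Examples}:
\begin{itemize}
\item A function $f$ as in Theorem~\ref{t-four} equals $\min(h_{13},h_{14})$, so $\nu(f)=1$. Quadratizing $m$ such summands separately costs $m$ positive terms. Treating them together reduces this to about $0.322\,m$, even when they have no variables in common.
\item The upper bound may use exponentially many new variables. Applying it to groups of a fixed large size gives, for every $\varepsilon>0$, at most $(\log\frac54+\varepsilon)m+O_\varepsilon(1)$ positive terms with $O_\varepsilon(m)$ new variables.
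\item The function $\Theta_m$ is not the minimum of fewer than $(5/4)^m$ expressible functions, however large their networks are.
\end{itemize}

\section{Equal Weights and Approximation}

The proof of Theorem~\ref{t-rate}(ii) relies on rapidly decreasing weights, which keep later blocks from compensating for an earlier one. We now show that the order of growth depends neither on these weights nor on exact equality.

We use McDiarmid's inequality \cite{McD89}: if a function $D$ of $m$ independent arguments changes by at most $K$ when one argument changes, then $\Pr[D\leq\EE D-\lambda]\leq\exp(-2\lambda^2/(mK^2))$ for $\lambda>0$. The penalized minimization in the proof is the device behind Ekeland's variational principle \cite{Eke74}.

\begin{theorem}\label{t-equal}
Suppose that $f:\BB^d\to\RR$ is not expressible. There are $\varepsilon,c>0$ such that the following holds for all $m$. If $F=\sum_{t=1}^mf(x^t)$, with disjoint blocks, and $|F'-F|\leq\varepsilon m$ everywhere, then $\nu(F')\geq cm$.
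\end{theorem}

\begin{proof}
The expressible functions on $\BB^d$ form a closed set. Hence there is a $\delta>0$ such that all of them are at distance more than $\delta$ from $f$ in the maximum norm. Set
\[
L=\max f-\min f,\qquad K=(d+1)L,\qquad\varepsilon=\delta/2^{d+1},\qquad c=8\varepsilon^2/K^2 .
\]
We claim that for every majorant $h$ of $F$ and a uniformly random $x$,
\begin{equation}\label{e-small}
\Pr[h(x)\leq F(x)+2\varepsilon m]\leq e^{-cm}.
\end{equation}
This implies the theorem. Indeed, $F\leq F'+\varepsilon m\leq F+2\varepsilon m$, so by Lemma~\ref{l-split} the cube is covered by $2^{\nu(F')}$ events of the form \eqref{e-small}.

To prove the claim, replace $h$ by $\min_y(h(y)+L\|x-y\|_1)$. This function is expressible, since $|x_j-y_j|=x_j+y_j-2x_jy_j$. It is at most $h$. It is at least $F$, since changing one variable changes $F$ by at most $L$. We may therefore assume that $h$ also changes by at most $L$ per variable. Then $D=h-F$ is nonnegative and changes by at most $K$ per block.

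For a probability distribution $\mu$ on $\BB^d$ let
\[
\Phi(\mu)=\frac1m\sum_xD(x)\prod_{t=1}^m\mu(x^t).
\]
Let $u$ be the uniform distribution, and let $\mu$ minimize $\Phi(\mu)+\delta\|\mu-u\|_1$ over all distributions. The partial derivative of $\Phi$ with respect to $\mu(a)$ is
\[
\widetilde D(a)=\frac1m\sum_{t=1}^m\EE\,D(x^1,\dots,x^{t-1},a,x^{t+1},\dots,x^m),
\]
where the other blocks are drawn independently from $\mu$. Define $\widetilde h$ from $h$ by the same formula. It is a convex combination of restrictions of $h$, and so it is expressible. Moreover,
\[
\widetilde h=f+\widetilde D+(m-1)\,\EE_\mu f .
\]

Suppose that all entries of $\mu$ are positive. Then we can move a small mass $s$ from any point $b$ to any point $a$, which increases the penalty by at most $2\delta s$. Minimality gives $\widetilde D(a)-\widetilde D(b)\geq-2\delta$ for all $a,b$. So $\widetilde D$ is within $\delta$ of a constant, and $\widetilde h$ minus a suitable constant is within $\delta$ of $f$. This contradicts the choice of $\delta$.

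Hence $\mu$ has a zero entry, and $\|\mu-u\|_1\geq2^{1-d}$. It follows that
\[
\Phi(u)\geq\Phi(\mu)+\delta\|\mu-u\|_1\geq2^{1-d}\delta=4\varepsilon .
\]
Thus $\EE D\geq4\varepsilon m$ for uniform $x$, and McDiarmid's inequality with $\lambda=2\varepsilon m$ gives \eqref{e-small}.
\end{proof}

This applies to energies of the kind used in computer vision, where one function is summed over all positions of a window. Let $W\subseteq\ZZ^2$ be finite and nonempty, and let $f:\BB^W\to\RR$. For a finite set $\Lambda\subseteq\ZZ^2$ of pixels and an assignment $\xi$ to the pixels outside it, let $E_{\Lambda,\xi}:\BB^\Lambda\to\RR$ be the sum of $f$ over all translates of $W$ that meet $\Lambda$.

\begin{corollary}\label{c-grid}
Either all the functions $E_{\Lambda,\xi}$ are expressible, or $\nu(E_{[N]^2,\xi})=\Theta(N^2)$ as $N\to\infty$, uniformly in $\xi$.
\end{corollary}

\begin{proof}
Suppose that $E_{\Lambda_0,\xi_0}$ is not expressible, and let $\Lambda_1$ be the union of the windows meeting $\Lambda_0$. Pack $m=\Omega(N^2)$ disjoint translates of $\Lambda_1$ into $[N]^2$. In each of them fix the copy of $\Lambda_1\setminus\Lambda_0$ according to $\xi_0$, and fix the pixels outside these translates arbitrarily. What remains is a constant plus $m$ disjoint copies of $E_{\Lambda_0,\xi_0}$, so Theorem~\ref{t-equal} gives the lower bound. The upper bound holds because there are $N^2$ variables.
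\end{proof}

For example, put $\theta$ on every $2\times2$ window, with $x_1$ and $x_2$ on a diagonal. This energy is submodular. Every other window meets $W$ in at most a side, and hence contributes nothing to $a_{12}$, $a_{34}$ or the cubic coefficients of $E_{W,\xi}$. So $\sigma_{12}(E_{W,\xi})=1$, and the number of positive terms needed is proportional to the number of pixels.

\section{Matroid Rank Functions}

In this section we bound the denominators of the coefficients, and obtain a lower bound which asymptotically matches the upper bound $n$.

We need three facts about matroids. First, let $E$ and $Z$ be sets of nodes of a digraph. The maximum number of node-disjoint paths from $X\subseteq E$ to $Z$ is the rank function of a matroid on $E$, called a \emph{gammoid}, and gammoids are representable over a field \cite{Mas72}. Second, for $N\geq12$ there are at most $2^{N^3/4}$ representable matroids on $[N]$ \cite{Nel18}. Third, with $\beta=\binom{n}{\lfloor n/2\rfloor}$, there are at least $2^{\beta/n}$ matroids on $[n]$ \cite{Knu74,GS80}. The idea of using gammoids to describe the cuts of a large network in few bits is due to Kratsch and Wahlstr\"om \cite{KW14}.

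\begin{theorem}\label{t-matroid}
Let $n\geq12$ and $q\geq1$ be integers. For all but a fraction of at most $2^{-\beta/(2n)}$ of the matroids on $[n]$, every quadratization of the rank function with coefficients in $\frac1q\ZZ$ has more than
\[
\log\frac{\beta}{q^3n^4}=n-\tfrac92\log n-3\log q-O(1)
\]
positive terms.
\end{theorem}

\begin{proof}
Let $Q=\beta/(q^3n^4)$, and suppose that a rank function $r$ has such a quadratization with at most $\log Q$ positive terms. By Lemma~\ref{l-split}, $qr$ is the minimum of at most $Q$ majorants $h$, each having a submodular quadratization with integer coefficients. Since $0\leq qr\leq qn$, we may discard all those for which $\min h\notin\{0,1,\dots,qn\}$. For each remaining $h$ and $z\in\BB^{[n]\times[q]}$ define
\[
\widehat h(z)=\min_{y\in\BB^n}\Big(h(y)+\sum_{j,l}z_{jl}\,\overline y_j\Big).
\]
Let $x^*$ be given by $x^*_{jl}=x_j$. From $r(x)\leq r(y)+|x\setminus y|$ we get $qr(x)\leq\widehat h(x^*)\leq h(x)$. Hence $qr(x)$ is the minimum of the values $\widehat h(x^*)$, and the functions $\widehat h$ determine $r$.

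We claim that $\widehat h-\min h$ is the rank function of a gammoid. Let $g(y,w)$ be an integral submodular quadratization of $h$. By \cite{Ham65}, $g$ is a constant plus the cut function of a network with integer capacities. This network has a source $s$, a sink $t$ and a node for each variable, and the variables equal to $1$ are on the source side of the cut. Let $R$ be the residual network of an integral maximum flow, with its arcs split into parallel unit arcs. The cut function of $R$ is $g-\min h$, and $R$ has no path from $s$ to $t$.

For each pair $(j,l)$ create a new unit arc $e_{jl}$ from $s$ to $y_j$, and add to $R$ those with $z_{jl}=1$. The minimum cut of the resulting network is $\widehat h(z)-\min h$. By Menger's theorem this is the maximum number of arc-disjoint simple paths from $s$ to $t$. Each such path starts with a new arc, since otherwise it would lie in $R$.

Form a digraph whose nodes are all the $e_{jl}$ and the arcs of $R$ not incident with $s$, joining $e$ to $e'$ when the head of $e$ is the tail of $e'$. In this digraph, $\widehat h(z)-\min h$ is the maximum number of node-disjoint paths from $\{e_{jl}\mid z_{jl}=1\}$ to the set of arcs entering $t$. This proves the claim.

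Consequently there are at most $(qn+1)2^{(qn)^3/4}\leq2^{(qn)^3/2}$ possibilities for each $\widehat h$. So there are at most $2^{Q(qn)^3/2}=2^{\beta/(2n)}$ possibilities for $r$, out of at least $2^{\beta/n}$ matroids.
\end{proof}

In particular, if the coefficients have a prescribed number $o(n)$ of binary digits after the point, then almost all matroids need $n-o(n)$ positive terms.

\section{Conclusions}

We have shown that a submodular function of $n$ variables can need $\Theta(n)$ positive terms, the same order as an arbitrary function. The change occurs between degree three, where none are needed, and degree four. Positive terms can be shared among summands, even disjoint ones, but for four-variable submodular summands the worst-case cost does not fall below $\log\frac54$ each. Since all our submodular examples can be minimized in polynomial time, given their values, the number of positive terms should be read as a measure of distance from graph cuts, and not of computational difficulty.

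We have not determined the best constant for unrestricted real coefficients. Corollary~\ref{c-four} places it between $0.08$ and $1$, and the counting in Theorem~\ref{t-matroid} does not apply to arbitrary denominators. Are there submodular functions with $\nu(f)=n-o(n)$? And does the unweighted sum of $m$ copies of $\theta$ already need $m\log\frac54-o(m)$ positive terms?

\end{document}
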